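# Discrete-time port-Hamiltonian networks with convex storage: High-order error bounds that are uniform over monotone interconnections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove error bounds of arbitrary order for a time discretization of nonlinear port-Hamiltonian (PH) networks, with constants that do not depend on the size, the topology or the stiffness of the network. The storage elements come from a finite library of $C^3$ energies with positive definite Hessian and growth of some order $p\ge2$. The interconnection is any maximal monotone relation, so that algebraic constraints and ideal diodes are admitted. A state-modulated part may be added and enters through a one-sided Lipschitz constant. The scheme keeps the $s$-stage Gauss–Legendre discrete-time Dirac structure of Kotyczka and Lefèvre and replaces the constitutive equations. If the exact solution is smooth and resolved by the step size, then the states, the efforts and the energies supplied to all subnetworks converge with order $s$. The constants depend only on $s$, the library, the one-sided constant, the time horizon and bounds for that solution. We also show that no Runge–Kutta method of order at least two satisfies the bound, even for nearly quadratic energies, and that energy-preserving collocation violates its effort part for $s\ge3$.

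**Keywords:** Port-Hamiltonian systems, Dirac structures, discrete-time systems, B-convergence, relative energy.

## 1. Introduction

A port-Hamiltonian model separates the storage of energy from its routing and dissipation, see [1]. Kotyczka and Lefèvre [2] carry this separation over to discrete time. They obtain a *discrete-time Dirac structure* by collocation and show that Gauss–Legendre methods balance quadratic energies exactly. As a main perspective, they name the analysis of large networks and of the errors in the energy exchanged between subsystems.

For this purpose, the classical order of a scheme says little. Its error constant contains derivatives of the vector field. It deteriorates when the network becomes stiff or a mesh is refined, and it is not defined in the presence of constraints or diodes. One needs a bound that is established once for the storage elements and remains valid *however they are connected*.

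For quadratic energies, such bounds are provided by the theory of *B-convergence* ([3], and [4], Sections IV.12–IV.15). For general energies, exact balances of high order are obtained by line integral and Petrov–Galerkin methods [5–8], which are applied to PH systems in [9–11]. In [10], errors independent of the spatial mesh are observed numerically, while well-posedness and error estimates are left open. Uniform estimates with non-quadratic energies are known for particular models, for example for the implicit Euler method on gas networks [12]. High-order results for quasilinear hyperbolic equations [13] use a scale of smoother spaces adapted to the operator. To our knowledge, no bound of arbitrary order is available that holds for all monotone interconnections of non-quadratic storage elements.

We prove such a bound for convex elements of polynomial growth. The scheme has $s$ port values per step, satisfies an exact energy balance, and reduces to that of [2] for quadratic energies. Along smooth solutions, its error is $O(h^s)$ uniformly in the network. For time-invariant monotone networks, a Lipschitz solution suffices for a uniform error $O(h^{1/3})$. Changing the constitutive equations is essential: the bound fails for every Runge–Kutta method of order at least two, and an exact energy balance alone does not imply it.

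Section 2 describes the class of networks, and Section 3 defines their discretization. Section 4 contains the main result, Theorem 1. Section 5 gives an application and the two counterexamples, and Section 6 concludes.

Several ingredients are borrowed. The polynomial integration path is that of energy-preserving collocation [5–7]. The auxiliary weights $w_i$ come from the classical analysis of Gauss methods ([4], Section IV.14). The relative energy method goes back to Dafermos and DiPerna [14, 15], and blending an accurate with a robust formula is the idea of flux correction [16]. The new points are a second path, adapted to the weights $w_i$, and the resulting pair of relative energy inequalities for a single element, which can be summed over any network.

## 2. Finite-dimensional PH networks

A *storage type* is a function $H\in C^3(\mathbb R^n)$ whose Hessian $H''$ is positive definite everywhere and which satisfies
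$$c|x|^p-C\le H(x)\le C(1+|x|^p)\tag{1}$$
for some $p\ge2$ and $c,C>0$. A *library* is a finite set of types. The numbers $n$ and $p$ may differ between types.

A *network* has finitely many elements $\nu$, each with a type $H_\nu$ from the library and an arbitrary weight $m_\nu>0$, such as a mass or a cell volume. For $x=(x_\nu)$ we set
$$\langle x,y\rangle=\sum_\nu m_\nu x_\nu^Ty_\nu,\quad \|x\|^2=\langle x,x\rangle,\quad \|x\|_\infty=\max_\nu|x_\nu|,\quad \mathcal H(x)=\sum_\nu m_\nu H_\nu(x_\nu).$$
The gradient $\nabla\mathcal H(x)=(\nabla H_\nu(x_\nu))$ in this inner product is a bijection. Flows $f=-\dot x$ and efforts $e=\nabla\mathcal H(x)$ are related by
$$f\in\mathcal N(t,x,e):=\mathcal N_0(t,e)-J(x)e-G(x)u(t),\qquad y=G(x)^*e.\tag{2}$$
Here $J$ and $G$ are continuous, $J(x)$ is skew-adjoint, and $\mathcal N_0(t,\cdot)$ is maximal monotone for each $t$. The case $\mathcal N_0=0$ is the form considered in [2]. The term $\mathcal N_0$ covers constant Dirac structures with constraints, monotone resistors, dry friction and ideal diodes, see [17].

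The *relative energy* of an element is
$$H(x|y)=H(x)-H(y)-\nabla H(y)^T(x-y),$$
and $\mathcal H(x|y)$ is the weighted sum of these quantities. Convexity and (1) give $|\nabla H(x)|\le C(1+|x|)^{p-1}$. With $\psi(r)=r^2+r^p$, we have for $|y|\le R$ and all $x$
$$H(x|y)\asymp\psi(|x-y|),\qquad |\nabla H(x)-\nabla H(y)|\asymp\psi'(|x-y|),\tag{3}$$
where $\asymp$ denotes bounds in both directions with constants depending on $H$ and $R$. For bounded $x$, this follows from bounds for the Hessian on a ball. For large $x$, it follows from the growth bounds and $(\nabla H(x)-\nabla H(y))^T(x-y)\ge H(x|y)$.

*Notation:* Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number of stages $s$, the library with the cutoff functions of Section 3.3, and the amplitude bound $R$.

## 3. Discrete-time PH networks based on two integration paths

Sections 3.1–3.3 concern a single element with energy $H$.

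### 3.1. Collocation data and two pairings

Let $0<c_1<\dots<c_s<1$ be the Gauss–Legendre nodes, with Lagrange polynomials $\ell_i$, weights $b_i>0$ and coefficients $a_{ij}=\int_0^{c_i}\ell_j$. The quadrature formula is exact up to degree $2s-1$. We describe a step of length $h$ by the increments $d_i=-hf_i$, and write
$$d=(d_1,\dots,d_s),\qquad x_+=x+\sum_ib_id_i .$$
With
$$w_i=b_i\frac{1-c_i}{c_i},\qquad \gamma_i=\frac{b_i}{w_i}=\frac{c_i}{1-c_i},$$
we define
$$[e,d]_b=\sum_ib_ie_i^Td_i,\qquad [e,d]_w=\sum_iw_ie_i^Td_i,\qquad |d|^2=[d,d]_w .$$
The first pairing is the supplied energy. The second will control the interior of the sampling interval.

### 3.2. Effort approximation by line integrals

Let $\varphi_1,\dots,\varphi_s$ be absolutely continuous on $[0,1]$, with $\varphi_j(0)=0$ and $\varphi_j(1)=1$. They define a path from $x$ to $x_+$ and discrete efforts,
$$\Gamma(\tau)=x+\sum_jb_j\varphi_j(\tau)d_j,\qquad E_i^\varphi(x,d)=\int_0^1\nabla H(\Gamma(\tau))\,\varphi_i'(\tau)\,d\tau .$$
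The chain rule gives
$$[E^\varphi(x,d),d]_b=H(x_+)-H(x).\tag{4}$$
We use the *Gauss path* and the *power path*,
$$\varphi_j^{\rm G}(\tau)=\frac1{b_j}\int_0^\tau\ell_j,\qquad \varphi_j^{\rm P}(\tau)=\tau^{\gamma_j},$$
with efforts $E^{\rm G}$ and $E^{\rm P}$.

For $H=\frac12|x|^2$ we have $E_i^\varphi=x+(A^\varphi d)_i$, where $A^\varphi_{ij}=b_j\int_0^1\varphi_j\varphi_i'$. By Gauss quadrature, $A^{\rm G}=(a_{ij})$. With $\pi(\tau)=\sum_jv_j\int_0^\tau\ell_j$, Gauss quadrature and integration by parts also yield, for $v\ne0$,
$$[A^{\rm G}v,v]_w=\int_0^1\frac{1-\tau}{\tau}\,\pi^T\pi'\,d\tau=\frac12\int_0^1\frac{|\pi|^2}{\tau^2}\,d\tau>0 .\tag{5}$$

The power path has this positivity for *every* storage type and *all* increments. Put $P_v(\tau)=\sum_jb_j\tau^{\gamma_j}v_j$. Since $w_i\gamma_i=b_i$ and the $\gamma_i$ are distinct,
$$[\partial_dE^{\rm P}(x,d)v,v]_w=\int_0^1P_v^T\,H''(\Gamma)\,P_v\,\frac{d\tau}\tau>0\qquad(v\neq0).\tag{6}$$

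### 3.3. Blended constitutive equation

We use the Gauss path for small increments and the power path for large ones. Choose $\mu,\kappa>0$, depending only on $s$, such that both paths satisfy
$$[A^\varphi v,v]_w\ge\mu|v|^2,\qquad \Big|\sum_jb_j\varphi_j(\tau)v_j\Big|\le\kappa|v|,\qquad \sum_iw_i\Big(\int_0^1|\varphi_i'|\Big)^2\le\kappa^2 .$$
These inequalities imply $\mu\le\kappa^2$.

Fix a smooth function $\theta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $r|\theta'(r)|\le\mu/(10\kappa^2)$. It exists because $\int_0^1dr/r$ diverges.

Write $Q=H''(x)$ and $|d|_x=|(Q^{1/2}d_i)_i|$. Fix a continuous function $\rho>0$ such that $|d|_x\le\rho(x)$ implies $|d|\le1$, and
$$\big|Q^{-1/2}H''(y)Q^{-1/2}-I\big|\le\frac{\mu}{4\kappa^2}\quad\text{if}\quad |Q^{1/2}(y-x)|\le\kappa\rho(x).\tag{7}$$
It exists because on each compact set all sufficiently small radii are admissible. We define
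$$E=\chi E^{\rm G}+(1-\chi)E^{\rm P},\qquad \chi(x,d)=\theta\big(|d|_x/\rho(x)\big).\tag{8}$$
For quadratic types we take $\chi\equiv1$ instead.

**Lemma 1.** *The map $E$ satisfies the balance (4). Both $E$ and $\partial_dE$ are continuous, and $[\partial_dE\,v,v]_w>0$ for $v\ne0$. Moreover,*
$$|E(x,d)|\le C(1+|x|+|d|)^{p-1},\qquad [E(x,d),d]_w\ge c|d|^p-C(1+|x|^p).\tag{9}$$

*Proof.* The balance is preserved by convex combinations. Continuity and the first bound in (9) are immediate. For quadratic types, the remaining claims follow from (5). Consider any other type.

If $|d|_x\ge\rho(x)$, positivity follows from (6). If $|d|_x<\rho(x)$, a linear change of coordinates reduces the claim to $Q=I$. By (7), both paths satisfy
$$|(\partial_dE^\varphi-A^\varphi)v|\le\tfrac14\mu|v|,\qquad |\partial_dE^\varphi v|\le\tfrac54\kappa^2|v|$$
on this ball. The two efforts agree at $d=0$, so $|E^{\rm G}-E^{\rm P}|\le\frac52\kappa^2|d|$. We also have $|\partial_d\chi\,v|\le\mu|v|/(10\kappa^2|d|)$. Differentiating (8) gives
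$$[\partial_dE\,v,v]_w\ge\big(\mu-\tfrac14\mu-\tfrac14\mu\big)|v|^2 .$$

For $|d|\le1$, the second bound in (9) follows from the first. For $|d|>1$ we have $E=E^{\rm P}$, and
$$[E,d]_w=\int_0^1\big(\nabla H(\Gamma)-\nabla H(x)\big)^T(\Gamma-x)\,\frac{d\tau}{\tau}+\nabla H(x)^T\sum_iw_id_i .$$
The integrand is at least $H(\Gamma|x)/\tau\ge H(\Gamma|x)$. Hence
$$[E,d]_w\ge\int_0^1H(x+P_d)\,d\tau-H(x)-C|\nabla H(x)|\,|d| .$$
By equivalence of norms, $\int_0^1|P_d|^p\ge c|d|^p$. Now (1) and Young's inequality prove (9). ∎

### 3.4. Discrete-time port-Hamiltonian network

Let $I^k=[(k-1)h,kh]$ and $t_i^k=(k-1+c_i)h$.

**Definition 1 (Discrete-time PH network).** The discrete-time PH network consists of the dynamics
$$d_i^k=-hf_i^k,\qquad x_i^k=x^{k-1}+\sum_ja_{ij}d_j^k,\qquad x^k=x^{k-1}+\sum_jb_jd_j^k,$$
the structure equations
$$f_i^k\in\mathcal N(t_i^k,x_i^k,e_i^k),\qquad y_i^k=b_iG(x_i^k)^*e_i^k,$$
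and the constitutive equations $e^k=E(x^{k-1},d^k)$, where (8) is applied to each element separately.

For $\mathcal N_0=0$, the structure equations form the discrete-time Dirac structure of [2], and (4) gives
$$\mathcal H(x^k)-\mathcal H(x^{k-1})=h\sum_i(y_i^k)^Tu(t_i^k).$$
Each element is discretized without reference to the others, so discretization commutes with interconnection.

**Proposition 1.** *Suppose that for each $t$ there is an $e^*$ in the domain of $\mathcal N_0(t,\cdot)$ for which $x\mapsto J(x)e^*+G(x)u(t)$ is bounded. Then each step has a solution, for every $h>0$. If $J$ and $G$ are constant, the solution is unique.*

*Proof.* In this proof, constants may depend on the network and on the step. Freeze the arguments $x_i$ of $J$ and $G$, and put $\mathcal N_i=\mathcal N(t_i^k,x_i,\cdot)$. The step reads
$$0\in E(d)+\mathcal K(d),\qquad \mathcal K(d)_i=-\mathcal N_i^{-1}(-d_i/h).$$
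In the inner product $\langle e,d\rangle_w=\sum_iw_i\langle e_i,d_i\rangle$, the operator $\mathcal K$ is maximal monotone, and $E$ is continuous and strictly monotone. The graph of $\mathcal K$ contains a point $(d^*,-e^*)$ that is bounded independently of the $x_i$. For $g\in\mathcal K(d)$, (9) gives
$$\langle E(d)+g,d-d^*\rangle_w\ge\langle E(d)-e^*,d-d^*\rangle_w\ge c\langle d,d\rangle_w-C .$$
The sum of a maximal monotone operator and an everywhere defined continuous monotone map is maximal monotone, and a coercive maximal monotone operator is surjective ([18], Chapter II). Thus the frozen problem has exactly one solution, which settles the case of constant $J$ and $G$.

This solution is bounded independently of the $x_i$. Its dependence on them has a closed graph and is therefore continuous. Brouwer's fixed point theorem gives a solution of the full problem. ∎

**Remark 1.** Whenever $\chi=1$, the scheme is energy-preserving collocation, which has classical order $2s$ [5, 7]. For $s=1$ the two paths coincide. For polynomial energies, both integrals can be evaluated in closed form.

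## 4. Analysis of state and energy errors

### 4.1. Relative energy of one element

We compare an *arbitrary* step $(x,d)$ of an element with a *small* step $(\bar x,\bar d)$. Put $e=E(x,d)$ and $\bar e=E(\bar x,\bar d)$. Write $\delta x=x-\bar x$, and likewise $\delta d$ and $\delta e$, and let $\Delta=|\delta x|+|\delta d|$.

**Lemma 2.** *For each $R$ there is an $r_*\in(0,1]$ such that, for $|\bar x|\le R$ and $|\bar d|\le r_*$, we have $\bar e=E^{\rm G}(\bar x,\bar d)$ and, for all $(x,d)$,*
$$|\delta e|\le C\psi'(\Delta),\tag{10}$$
$$c\,\psi(\Delta)-CH(x|\bar x)\le[\delta e,\delta d]_w,\tag{11}$$
$$H(x_+|\bar x_+)-H(x|\bar x)\le[\delta e,\delta d]_b+C|\bar d|\,\psi(\Delta).\tag{12}$$

*Proof.* Choose $r_*$ such that $\chi=1$ for $|x|\le R+1$ and $|d|\le2r_*$. Let $\mathcal L$ be the derivative of $E^{\rm G}$ at $(\bar x,\bar d)$, applied to $(\delta x,\delta d)$.

If $\Delta\le r_*$, both steps use the $C^2$ map $E^{\rm G}$, so $|\delta e|\le C\Delta$ and $|\delta e-\mathcal L|\le C\Delta^2$. If $\Delta\ge r_*$, then (9) gives $|\delta e|+|\mathcal L|\le C\Delta^{p-1}$. This proves (10), and also
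$$|\delta e-\mathcal L|\le C\psi(\Delta).\tag{13}$$

The balance (4) for $E^{\rm G}$ is an identity in $(x,d)$. Its derivative at $(\bar x,\bar d)$ reads
$$[\mathcal L,\bar d]_b+[\bar e,\delta d]_b=\nabla H(\bar x_+)^T(x_+-\bar x_+)-\nabla H(\bar x)^T\delta x .$$
Subtract this equation and the balance of the step $(\bar x,\bar d)$ from the balance of the step $(x,d)$. The result is
$$H(x_+|\bar x_+)-H(x|\bar x)=[\delta e,\delta d]_b+[\delta e-\mathcal L,\bar d]_b .$$
Together with (13), this proves (12).

For (11), first observe that (9) implies
$$[\delta e,\delta d]_w\ge[e,d]_w-|e||\bar d|-|\bar e||\delta d|\ge c\Delta^p-C|\delta x|^p-C(1+\Delta)^{p-1}.$$
In view of (3), this proves (11) for $\Delta\ge\Delta_1$, where $\Delta_1$ is a sufficiently large constant.

For $\Delta\le\Delta_1$, all arguments lie in a fixed compact set. By Lemma 1,
$$[E(x,d)-E(x,\bar d),\delta d]_w\ge c|\delta d|^2$$
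there. Applying (10) to the step $(x,\bar d)$ gives $|E(x,\bar d)-\bar e|\le C|\delta x|$. Hence $[\delta e,\delta d]_w\ge c\Delta^2-C|\delta x|^2$, which is (11) in this range. ∎

### 4.2. A one-sided condition on the interconnection

Let $z$ be a Lipschitz curve on $[0,T]$ with $\|z\|_\infty\le R$. Fix an everywhere defined representative of $\dot z$, and put $e_z=\nabla\mathcal H(z)$. The interconnection enters the error analysis only through the following condition, with numbers $L,\varepsilon\ge0$.

**(M)** For all $t\in[0,T]$, all $x,\xi$ and all $f\in\mathcal N(t,x,\nabla\mathcal H(\xi))$,
$$\langle\nabla\mathcal H(\xi)-e_z(t),\,f+\dot z(t)\rangle\ge-L\big(\mathcal H(\xi|z(t))+\mathcal H(x|z(t))+\varepsilon^2\big).$$

If $J$ and $G$ are constant and $z$ solves (2) at every $t$, then monotonicity gives (M) with $L=\varepsilon=0$, whatever $\mathcal N_0$, $J$ and $G$ are.

More generally, let $z$ solve (2) up to a residual $g$ with $\|g\|_\infty\le1$, that is, $-\dot z+g\in\mathcal N(t,z,e_z)$. Put $F(t,x)=J(x)e_z(t)+G(x)u(t)$. By monotonicity and skew-adjointness, the left hand side of (M) is at least
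$$\langle\nabla\mathcal H(\xi)-e_z,\;g-F(t,x)+F(t,z)\rangle .$$
Using (3) and $\psi'(a)\,b\le p\,(\psi(a)+\psi(b))$, we obtain (M) with $L=C(1+L_0)$ and $\varepsilon=\sup_t\|g\|$ in each of the following cases.

* The modulation is local: $|F_\nu(t,x)-F_\nu(t,z)|\le L_0|x_\nu-z_\nu|$ for all $\nu$.
* All types have $p=2$, and $\|F(t,x)-F(t,z)\|\le L_0\|x-z\|$.

### 4.3. Uniform error bound

Let $T=Kh$ and $1\le q\le s$. We assume that $z$ and $e_z$ belong to $W^{q,\infty}$ and that
$$V_q=\operatorname{Var}_{[0,T]}z^{(q)}+\operatorname{Var}_{[0,T]}e_z^{(q)}<\infty,$$
where the variations are taken in $\|\cdot\|$. For $q\ge2$, $\dot z$ is the continuous representative. Put $v_k=\sup_{I^k}\|\dot z\|_\infty$.

We measure efforts through the states $\xi_i^k=(\nabla\mathcal H)^{-1}(e_i^k)$. The discrete and the exact energy supplied to element $\nu$, per unit weight, are
$$W_\nu^k=-h\sum_{l=1}^k\sum_ib_i(e_{i,\nu}^l)^Tf_{i,\nu}^l,\qquad W_\nu(t)=\int_0^te_{z,\nu}^T\,\dot z_\nu .$$

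**Theorem 1 (Network-independent error bound).** *Fix $s$, a library and $R$. There are $C,\eta>0$ with the following property. Take any network (2) and any curve $z$ as above that satisfies (M). Suppose that $h(L+v_k)\le\eta$ for all $k$, and set*
$$\mathcal E=C\exp\Big(Ch\sum_{k=1}^K(L+v_k)\Big)\Big(\mathcal H(x^0|z(0))^{1/2}+\varepsilon+h^qV_q\Big).$$
*Then every solution of the discrete-time PH network satisfies, for all $k\le K$ and all $i$,*
$$\|x^k-z(kh)\|+\mathcal H(x^k|z(kh))^{1/2}\le\mathcal E,\tag{14}$$
$$\mathcal H(\xi_i^k|z(t_i^k))^{1/2}\le\mathcal E,\tag{15}$$
$$\sum_\nu m_\nu\big|W_\nu^k-W_\nu(kh)\big|\le2\mathcal E\big(\mathcal E+\max_t\|e_z(t)\|\big).\tag{16}$$

*Proof.* Consider one interval $I^k=[t_0,t_0+h]$, and drop the index $k$ from the stage values. We compare the numerical step $(x,d)=(x^{k-1},d^k)$ with
$$\bar x=z(t_0),\qquad \bar d_i=h\dot z(t_i).$$
For small $\eta$ we have $|\bar d_\nu|\le Chv_k\le r_*$. Thus Lemma 2 applies to every element, and the comparison step follows the Gauss path $\bar\Gamma$.

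*Defects.* Define
$$\sigma(\tau)=\bar\Gamma(\tau)-z(t_0+\tau h),\qquad r_i=\bar e_i-e_z(t_i).$$
Let $\omega_k$ be the largest of the norms $\|\sigma(\tau)\|$ and $\|r_i\|$. Since $\|\bar\Gamma\|_\infty\le R+\kappa$, these defects are bounded by $C$ in $\|\cdot\|_\infty$.

The defect $\sigma$ is linear in $z$ and vanishes if $z$ is a polynomial of degree at most $s$. Subtracting the Taylor polynomial of degree $q$ at $t_0$ gives $\|\sigma\|\le Ch^q\operatorname{Var}_{I^k}z^{(q)}$. Up to a term of norm at most $C\sup_\tau\|\sigma\|$, the defect $r_i$ equals
$$\frac1{b_i}\int_0^1\ell_i(\tau)\,e_z(t_0+\tau h)\,d\tau-e_z(t_i).$$
By Gauss quadrature, this expression vanishes if $e_z$ is a polynomial of degree at most $s$. It is therefore bounded by $Ch^q\operatorname{Var}_{I^k}e_z^{(q)}$. Consequently
$$\sum_k\omega_k\le Ch^qV_q .\tag{17}$$

*Use of the interconnection.* Put
$$S=\sum_\nu m_\nu\psi_\nu(\Delta_\nu),\qquad U_k=\big(\mathcal H(x^k|z(kh))+\varepsilon^2\big)^{1/2}.$$
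For each element, $|x_i-z(t_i)|\le C\Delta+|\sigma(c_i)|$. By (3) and (10), we also have
$$\psi'(|\xi_i-z(t_i)|)\le C\psi'(\Delta+|r_i|).$$
Since $C\psi'(r)\le\psi'(Cr)$ for $C\ge1$, it follows that $|\xi_i-z(t_i)|\le C(\Delta+|r_i|)$. The defects are bounded elementwise, so summation yields
$$\mathcal H(x_i|z(t_i))+\mathcal H(\xi_i|z(t_i))\le C(S+\omega_k^2).\tag{18}$$

Now apply (M) at $t_i$. There $e_i-e_z(t_i)=\delta e_i+r_i$ and $h(f_i+\dot z(t_i))=-\delta d_i$. As $\|\delta d_i\|^2\le CS$, we obtain for each $i$
$$\langle\delta e_i,\delta d_i\rangle\le C\omega_k\sqrt S+ChL\,(S+\omega_k^2+\varepsilon^2).\tag{19}$$

*Interior of the interval.* Sum (11) over the elements with weights $m_\nu$, and sum (19) over the stages with weights $w_i$. This gives
$$cS\le CU_{k-1}^2+C\omega_k\sqrt S+ChL\,(S+\omega_k^2+\varepsilon^2).$$
For small $\eta$, the terms containing $S$ on the right can be absorbed. Hence
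$$S\le C(U_{k-1}^2+\omega_k^2).\tag{20}$$

*End of the interval.* Sum (12) with weights $m_\nu$, and sum (19) with weights $b_i$. With (20), we find
$$\mathcal H(x^k|\bar x_+)+\varepsilon^2\le\big(1+Ch(L+v_k)\big)U_{k-1}^2+C\omega_kU_{k-1}+C\omega_k^2 .$$

It remains to replace $\bar x_+$ by $z(kh)=\bar x_+-\sigma(1)$. We have $\partial_yH(x|y)=-H''(y)(x-y)$. By (3), the function $y\mapsto H(x|y)^{1/2}$ is therefore Lipschitz on $|y|\le R+\kappa$, uniformly in $x$. Minkowski's inequality gives
$$U_k\le\big(1+Ch(L+v_k)\big)U_{k-1}+C\omega_k .$$
Iteration, (17) and (3) prove (14). Then (18) and (20) prove (15).

Finally, (4) gives $W_\nu^k=H_\nu(x_\nu^k)-H_\nu(x_\nu^0)$, and the analogous identity holds for $W_\nu(t)$. Sum the inequality
$$|H(x)-H(y)|\le H(x|y)+|\nabla H(y)|\,|x-y|$$
over the elements at the times $0$ and $kh$. With (14), this proves (16). ∎

**Remark 2.** The proof never requires the numerical error of an individual element to be small. This is why the number of elements and their weights do not appear. For monotone networks, the step size restriction involves only the speed of the exact solution.

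**Remark 3.** If $L=0$ and both $h\sum_kv_k$ and $V_q$ stay bounded as $T\to\infty$, the estimate is uniform in time. This is the case if $z$ and $e_z$ converge exponentially to a steady state, together with their first $q+1$ derivatives.

**Remark 4.** The uniform order $s$ cannot be raised for this scheme when $s\ge2$. For quadratic energies it is the Gauss method, whose order of B-convergence is exactly $s$ [19].

### 4.4. Lipschitz solutions

The case $q=1$ admits jumps of the flows, as caused by diodes. For time-invariant networks, uniform convergence holds even without a bound on their variation.

**Corollary 1.** *Let $\mathcal N=\mathcal N_0(e)$. Let $z$ be a Lipschitz solution on $[0,T+1]$ with $\|z\|_\infty\le R$ and $\|\dot z\|_\infty+\|\dot z\|\le v$ almost everywhere. If $x^0=z(0)$, then*
$$\max_{kh\le T}\|x^k-z(kh)\|\le Ch^{1/3}\qquad(h\le h_0),$$
*where $C$ and $h_0$ depend only on $s$, the library, $R$, $v$ and $T$.*

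*Proof.* For $0<\delta\le1$, let $\mathcal A$ denote the mean over $[t,t+\delta]$, and put $\tilde z=(\nabla\mathcal H)^{-1}(\mathcal Ae_z)$. Each $\nabla H_\nu$ is a $C^2$ diffeomorphism, and elementwise
$$\dot{\tilde z}=H''(\tilde z)^{-1}\mathcal A\big(H''(z)\dot z\big).$$
Hence $\tilde z-z$ and $\dot{\tilde z}-\mathcal A\dot z$ are $O(\delta)$ in both norms, and $\tilde z$ has $V_1=O(1/\delta)$.

For $f\in\mathcal N_0(e)$, averaging $\langle e-e_z,f+\dot z\rangle\ge0$ gives
$$\langle e-\mathcal Ae_z,\,f+\mathcal A\dot z\rangle\ge\mathcal A\langle e_z,\dot z\rangle-\langle\mathcal Ae_z,\mathcal A\dot z\rangle\ge-C\delta .$$
Treat $\dot{\tilde z}-\mathcal A\dot z$ as a residual, as in Section 4.2. For small $\delta$, the curve $\tilde z$ then satisfies (M) with $L\le C$ and $\varepsilon^2=\delta$. Theorem 1 bounds the error by $C(\sqrt\delta+h/\delta)$. Take $\delta=h^{2/3}$. ∎

## 5. Example and counterexamples

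### 5.1. A nonlinear wave equation

Consider a smooth, spatially periodic solution on $[0,T]$ of
$$\partial_tr=\partial_\zeta v,\qquad\partial_tv=\partial_\zeta(r+r^3).$$
Replace $\partial_\zeta$ by a central difference matrix $D=-D^T$ of order $l$ on a grid of width $\Delta\zeta$. The result is a network with the two types $\frac12r^2+\frac14r^4$ and $\frac12v^2$, weights $\Delta\zeta$, and
$$J=\begin{bmatrix}0&D\\D&0\end{bmatrix}.$$
The grid values of the solution have a residual $O(\Delta\zeta^{\,l})$.

With exact initial values, Proposition 1 and Theorem 1 give a unique discrete solution with error $O(h^s+\Delta\zeta^{\,l})$. The same bound holds for the energy supplied to any set of cells. It is valid for all sufficiently small $h$ and $\Delta\zeta$, with no relation between them.

### 5.2. Runge–Kutta methods

The constitutive equations $e_i=\nabla\mathcal H(x_i)$ of [2] do not admit such a bound, for any choice of coefficients of order at least two. The cause is a step size resonance. Related instabilities of the midpoint rule are studied in [20].

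**Theorem 2.** *Take any Runge–Kutta method of order at least two and any $\delta\in(0,1)$. There are a storage type on $\mathbb R^2$, with $\nabla H(0)=0$ and $|H''-I|\le\delta$, and a number $\lambda>1$ with the following property. For every $h>0$ there is a constant skew-symmetric $J$ such that the method, applied to $\dot x=J\nabla H(x)$, has uniquely solvable stage equations and a solution with $|x^k|=\lambda^k$.*

*Proof.* Let $(a_{ij},b_j)$ now be the coefficients of the given method, and put $c_i=\sum_ja_{ij}$. Then $\sum_jb_j=1$ and $\sum_jb_jc_j=\frac12$. By Dirichlet's approximation theorem, there is an integer $l\ge1$ for which all $lc_j$ are as close to integers as we wish. We can therefore arrange that
$$B(\sigma):=\sum_jb_j\cos(\sigma c_j)\ge\tfrac12$$
on a compact interval $\Sigma\subset(0,\infty)$ with $2\pi l$ in its interior.

Identify $\mathbb R^2$ with $\mathbb C$, and write $x=|x|e^{\mathrm i\phi}$. Let $\beta$ be smooth, zero on $[0,\frac14]$ and one on $[\frac12,\infty)$. For an integer $M\ge1$ put
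$$H(x)=\tfrac12|x|^2-\alpha M^{-2}\beta(|x|)\,|x|^2\sin(M\phi).$$
The Hessian of the second term is $O(\alpha)$, uniformly in $M$. Fix $\alpha>0$ so that $|H''-I|\le\delta$.

Let $J$ be multiplication by $\mathrm i\sigma/(Mh)$, with $\sigma\in\Sigma$. For large $M$, the stage equations define a contraction, whose fixed point depends continuously on $\sigma$. For $|x|\ge\frac12$,
$$hJ\nabla H(x)=x\Big(\frac{\mathrm i\sigma}M+\frac{\alpha\sigma}{M^2}\cos(M\phi)+O(M^{-3})\Big).$$
Starting from $x^0=1$, the stages are $x_j=1+\mathrm i\sigma c_j/M+O(M^{-2})$. Thus $M\arg x_j=\sigma c_j+O(M^{-1})$, and
$$x^1=1+\frac{\mathrm i\sigma}M-\frac{\sigma^2}{2M^2}+\frac{\alpha\sigma B(\sigma)}{M^2}+O(M^{-3}).$$
Uniformly on $\Sigma$, it follows that
$$|x^1|=1+\alpha\sigma B(\sigma)M^{-2}+O(M^{-3}),\qquad M\arg x^1=\sigma+O(M^{-1}).$$

For large $M$, the intermediate value theorem gives a $\sigma$ with $x^1=\lambda e^{2\pi\mathrm il/M}$ and $\lambda>1$. None of these choices depends on $h$. On $|x|\ge\frac12$, the vector field commutes with multiplication by this complex number. Hence $x^k=(\lambda e^{2\pi\mathrm il/M})^k$. ∎

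Take $z\equiv0$, and give the element the weight $\lambda^{-2T/h}$. Then $L=\varepsilon=v_k=V_q=0$ and the initial error is $O(\lambda^{-T/h})$, but the error at time $T$ equals $1$. So (14) fails.

### 5.3. Energy-preserving collocation

One might expect an exact energy balance to be enough. The next result shows that the power path cannot simply be omitted from (8).

**Theorem 3.** *Let $s\ge3$, and use $E^{\rm G}$ in place of $E$. There is a finite weighted collection of scalar elements, with $p=2$ and $H_\nu'(0)=0$, that has the following property. For every $h>0$ there is a constant Dirac structure for which the step from $x^0=0$ has a solution with nonzero efforts. Thus (15) fails for $z\equiv0$.*

*Proof.* Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ that vanish at $0$ and $1$. Take $0\ne\pi\in\mathcal P_s$ and a scalar type $H$ with $p=2$ and $H'(0)=0$. The step from $x=0$ with $d_i=\pi'(c_i)$ has Gauss path $\pi$ and efforts
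$$e_i=\frac1{b_i}\int_0^1H'(\pi)\,\ell_i\,d\tau .$$
They are not all zero, because $\pi/\tau$ has degree at most $s-1$ and $\int_0^1H'(\pi)\pi/\tau\,d\tau>0$.

Let $\mathcal C$ be the convex hull of all symmetric matrices $(e_id_j+e_jd_i)$ obtained in this way. Suppose that $0\in\mathcal C$, and use the positive coefficients of a vanishing convex combination as weights. The pairs $(-d_i/h,e_i)$ of the resulting network span a subspace on which the power $\langle e,f\rangle$ vanishes. Any maximal subspace with this property that contains it is the required Dirac structure.

Assume instead that $0\notin\mathcal C$. By proper separation, there is a symmetric matrix $\Lambda$ such that
$$\sum_{i,j}\Lambda_{ij}e_id_j=\int_0^1H'(\pi)\,Y_\pi\,d\tau,\qquad Y_\pi=\sum_{i,j}\Lambda_{ij}\,\pi'(c_j)\frac{\ell_i}{b_i},\tag{21}$$
is always nonnegative and not always zero. By Gauss quadrature, $\int_0^1Y_\pi\tilde\pi'$ is symmetric in $\pi,\tilde\pi\in\mathcal P_s$.

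If $\pi$ has a unique maximum point $\tau_*\in(0,1)$, then $Y_\pi(\tau_*)\ge0$. To see this, take $H'(x)=ax+g(x)$, where $g$ is a smooth nondecreasing bounded function that is positive exactly for $x>\pi(\tau_*)-a'$. Let first $a\downarrow0$ and then $a'\downarrow0$ in (21).

Now let $\pi_1\in\mathcal P_{s-1}$ be positive on $(0,1)$ and have $s-1$ simple real zeros. Put $\pi_2=\tau\pi_1$. For $\tau_*\in(0,1)$, consider
$$\pi=\pi_2'(\tau_*)\,\pi_1-\pi_1'(\tau_*)\,\pi_2 .$$
It satisfies $\pi'(\tau_*)=0$ and $\pi(\tau_*)=\pi_1(\tau_*)^2>0$. As a product of $\pi_1$ and an affine function, it has only real zeros, and the part of $(0,1)$ where it is positive is an interval. On this interval $\pi'/\pi$ is strictly decreasing. So $\tau_*$ is the unique maximum point. Since $\tau_*$ was arbitrary,
$$\pi_2'Y_{\pi_1}-\pi_1'Y_{\pi_2}\ge0\quad\text{on }(0,1).$$
By symmetry, this polynomial has integral zero, so it vanishes identically.

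The polynomials $\pi_1'$ and $\pi_2'=\pi_1+\tau\pi_1'$ are coprime, and $\deg Y_{\pi_2}\le s-1=\deg\pi_2'$. It follows that $Y_{\pi_1}=\lambda\pi_1'$ and $Y_{\pi_2}=\lambda\pi_2'$ for some number $\lambda$. The admissible $\pi_1$ form a nonempty open subset of $\mathcal P_{s-1}$, so by linearity $\lambda$ does not depend on $\pi_1$. Since $\mathcal P_{s-1}$ and $\pi_2$ span $\mathcal P_s$, we have $Y_\pi=\lambda\pi'$ on all of $\mathcal P_s$.

Then (21) always equals $\lambda\big(H(\pi(1))-H(\pi(0))\big)=0$, a contradiction. ∎

**Remark 5.** Theorem 3 exhibits a spurious solution beside the zero solution. It does not exclude estimates for a suitably selected branch of energy-preserving collocation. Theorem 1 needs no such selection.

## 6. Conclusions

The discrete-time Dirac structure of [2] supports an error theory for nonlinear networks of any size, once the constitutive equations are chosen appropriately. For convex storage of polynomial growth, each element satisfies two relative energy inequalities, one in the physical pairing and one in an auxiliary pairing. A monotone interconnection is compatible with both. Along smooth solutions, states, efforts and supplied energies therefore converge with order $s$ uniformly in the network, as they do for Gauss methods with quadratic energies. Runge–Kutta methods of order at least two, and unmodified energy-preserving collocation with $s\ge3$, do not satisfy the same theorem.

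The analysis assumes that the line integrals are evaluated exactly. The constants are obtained partly by compactness, and the cutoff has been neither optimized nor tested numerically. Nonconvex or exponentially growing energies are not covered, nor are state-modulated constraints. These are natural subjects for further work.
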